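# A note on the smoothed complexity of Pape's shortest path algorithm

Claude

*Autonomous unpublished manuscript*

Pape's label-correcting algorithm is often fast in practice, although its worst case is exponential. We prove that its smoothed complexity is polynomial. On any directed network with $n$ nodes and $m$ arcs, if the arc lengths are drawn independently and uniformly from arbitrary intervals of width $\sigma$ in $[-1,1]$, the expected number of scans is $O(n^3m^3/\sigma)$. For independent lengths in $[-1,1]$ with arbitrary densities bounded by $\phi$, it is $O(\phi^2n^3m^4)$. Negative length cycles are allowed, provided that the algorithm stops when its predecessor pointers form a cycle. Sharp labels, the usual explanation of the algorithm's success, do not suffice for such a bound: another sharp selection rule, which depends on the lengths, makes $2^{\Omega(\sqrt n)}$ scans with high probability on certain networks with uniformly random lengths.

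*shortest path \* label-correcting algorithms \* sharp labels \* smoothed analysis*

## 1. Introduction

The algorithm of Pape [14], also called the D'Esopo–Pape algorithm, is one of the classical methods for the shortest path tree problem. It was the best method for sparse networks in the experiments of Dial et al. [6]. Yet Kershenbaum [10] and Shier and Witzgall [16] found networks on which it takes exponential time. Shier and Witzgall also observed that it scans only nodes with *sharp* labels. This property was taken as the reason for its efficiency, and it guided the design of the algorithms of Glover et al. [9] and Desrochers [5].

This note gives a guarantee for Pape's algorithm itself. On every directed network, an independent uniform perturbation of the lengths, of inverse polynomial relative size, makes the expected running time polynomial. Section 2 states the result, and Sections 3 and 4 prove it. Section 5 shows that it does not extend to all sharp algorithms.

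## 2. Notations and background

Let $G=(N,A)$ be a directed network without loops or parallel arcs, with $n=|N|\ge2$ and $m=|A|$. Every node is reachable from a root $r$. The length of an arc $a$ is $l(a)$ and that of a walk $Q$ is $l(Q)$. A *path* is a walk without repeated nodes. The arcs leaving each node are listed in an arbitrary order, fixed before the lengths are drawn.

A label-correcting algorithm keeps a label $d(v)$ and a predecessor $p(v)$ for each node. If $d(u)+l(u,v)<d(v)$, it may *correct* $v$ by setting $d(v)=d(u)+l(u,v)$ and $p(v)=u$. The label of $v$ is *sharp* if it equals the length of the path from $r$ to $v$ given by the current predecessors.

**Pape's algorithm**

*Step 0. Initialization.* Set $d(r)=0$, $d(v)=\infty$ for $v\ne r$, and LIST $=(r)$.

*Step 1. Selection.* If LIST is empty, stop. Otherwise remove its first node $u$.

*Step 2. Scan of $u$.* Examine the arcs $(u,v)$ in order and correct $v$ whenever possible. A corrected node that is not in LIST is inserted at the back if it has never been in LIST, and at the front otherwise.

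*Step 2a. Cycle test.* If the predecessors lead from $u$ back to $u$, stop and report a negative length cycle. Otherwise go to Step 1.

Step 2a is the test of Glover and Klingman [8], described in [5]. It has no effect when there is no negative length cycle. One iteration takes $O(n)$ time.

Earlier polynomial bounds were obtained by changing the selection rule. Pallottino [13] replaced the front part of LIST by a queue. Glover et al. [9] designed polynomial sharp algorithms, and Desrochers [5] reduced their complexity to $O(n^3)$ for general lengths. Cherkassky et al. [4] showed experimentally that the performance of Pape's rule depends strongly on the network. For uniformly random lengths on specially constructed networks, Meyer [11] and Meyer et al. [12] proved superlinear lower bounds for several polynomial algorithms, including Pallottino's. We know of no earlier polynomial upper bound for Pape's algorithm on arbitrary networks, even for lengths uniform on $[0,1]$.

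We use the smoothed analysis of Spielman and Teng [17], in the form introduced by Beier and Vöcking [2].

**Theorem 1.** *Let the arc lengths be independent random variables with values in $[-1,1]$, and let $T$ be the number of scans made by Pape's algorithm with Step 2a.*

*(a) If each length is uniform on some interval of width $\sigma$, then $E[T]=O(n^3m^3/\sigma)$.*

*(b) If each length has a density bounded by $\phi$, then $E[T]=O(\phi^2n^3m^4)$.*

*The distributions may differ from arc to arc, and the implied constants are absolute.*

The closest earlier results are the smoothed bounds on the number of Pareto optima [1,2] and on the successive shortest path method for minimum cost flows [3]. From them we take the idea of comparing the number of steps with the total change of a monotone quantity, by varying one coefficient.

The successive labels of a node are record lows among path lengths. If paths were examined in a fixed order, these records would be Pareto optima for rank and length, and [1] would apply. In Pape's algorithm the order depends on the lengths. A node waiting in LIST delays every path through it, and a comparison of lengths decides whether it waits. Röglin [15] points out a similar obstacle for the bicriteria version of Dijkstra's algorithm. Our main step, Lemma 5, shows that the comparisons endangered by lengthening one suitable arc can all be repaired, without the repairs disturbing one another.

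## 3. The structure of a run

In this section the lengths are arbitrary real numbers.

Every finite label $d(v)$ is the length of a walk from $r$, called *the walk of $v$*. Initially $r$ has the empty walk. A correction through $(u,v)$ gives $v$ the walk of $u$ followed by $(u,v)$. If $v$ already lies on the walk of $u$, the resulting cycle is negative, because labels only decrease.

Call a scan *regular* if all the walks it creates are paths. For the moment, replace Step 2a by the instruction to stop after the first irregular scan. Lemma 2 will show that this is the same algorithm. All statements about labels and walks refer to moments before an irregular scan. The run is finite, since there are finitely many paths.

A node receives its first finite label as soon as the tail of one of its incoming arcs is scanned. The first scans of the nodes therefore occur in a breadth-first order $v_1=r,v_2,\dots,v_n$ that does not depend on the lengths. Append the unlabelled nodes to LIST in this order. The extended list is a *stack*. It initially holds all the nodes, with $v_1$ on top. Step 1 pops a node, and a correction pushes its node unless that node is already present.

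Between scans, a node is off the stack exactly when it has been scanned and not corrected since. Hence

$$d(w)\le d(v)+l(v,w)\quad\text{whenever }(v,w)\in A\text{ and }v\text{ is off the stack.}\tag{1}$$

An arc is *tight* if equality holds in (1). A walk is *$Z$-free* if none of its arcs has its tail in the set $Z$.

Each scan other than the first scan of a node has a *parent*, the scan that pushed the node. The *call* of a scan $s$ of $u$ consists of $s$ and its descendants. These scans are consecutive, and the nodes below $u$ stay on the stack throughout. Induction on time gives two facts.

**(C1)** Every walk created during the call extends the walk of $u$ by arcs that made corrections during the call. Consequently no node on the walk of $u$ is corrected during the call, and $u$ is not scanned again in it.

**(C2)** A node scanned in the call after $s$ was off the stack just before $u$ was popped.

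Fix a scan $s$. Its *chain* is the sequence $s_1,\dots,s_k=s$, where $s_1$ is the first scan of some node and $s_h$ is the parent of $s_{h+1}$. Let $u_h$ be the node scanned by $s_h$, and put $u_0=r$.

*Time $0$* is the start of the run. For $h\ge1$, *time $h$* is the moment just before $u_h$ is popped for $s_h$. Let $d_h$ and $Z_h$ be the labels and the stack at time $h$, and put $\lambda_h=d_h(u_h)$. *Period $h$* lasts from time $h$ to time $h+1$. No node of $Z_{h+1}$ is scanned in period $h$. A period may contain exponentially many scans, but its result has a simple form.

**Lemma 1.** *Let $0\le h<k$. If $v$ is corrected in period $h$, its walk at time $h+1$ is the walk of $u_h$ followed by a $Z_{h+1}$-free path, called its segment. The arcs of the segment made corrections in period $h$ and are tight at time $h+1$. For every node $v$,*

$$d_{h+1}(v)=\min\{d_h(v),\ \lambda_h+D_h(v)\},\tag{2}$$

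*where $D_h(v)$ is the least length of a $Z_{h+1}$-free path from $u_h$ to $v$.*

**Proof.** The form of the walk is immediate for $h=0$ and follows from (C1) otherwise. The label of $u_h$ is still $\lambda_h$ at time $h+1$. Summing (1) along any $Z_{h+1}$-free path from $u_h$ therefore gives $d_{h+1}(v)\le\lambda_h+D_h(v)$. Along a segment the sum holds with equality, so each of its arcs is tight, and (2) follows. ∎

Let $P$ be the walk of $u_k$ at time $k$. The next lemma is the sharpness property of Shier and Witzgall [16], in the form that we need.

**Lemma 2.** *The path $P$ visits $u_0,\dots,u_k$ in order. At time $k$, the walk of each node of $P$ is the corresponding initial part of $P$. In particular, $u_k$ has a sharp label and $P$ is $Z_k$-free.*

**Proof.** The scan of $r$ is a trivial case. Otherwise $u_{h+1}$ is corrected in period $h$ for each $h<k$, so $P$ is the concatenation of the segments of $u_1,\dots,u_k$. Consider a node on the segment from period $h$. By tightness, its label at time $h+1$ equals the length of its initial part of $P$. That part was once its walk, and corrections strictly decrease labels, so it is still its walk. By (C1), the node is not corrected between times $h+1$ and $k$. Finally, each node of $P$ other than $u_k$ has been scanned with its present label, so it is off the stack. ∎

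Thus a scan of $u$ is irregular exactly when it corrects a node on the predecessor path of $u$. This is what Step 2a detects.

Call a scan of $y$ a *switch* if $y$ has been scanned before and the last arc of its walk differs from the last arc at its previous scan. Let $S$ be the number of switches.

**Lemma 3.** $T\le n(1+S)$.

**Proof.** At two consecutive scans of a node $v$, its walks are different paths from $r$. Tracing them back from $v$, we find a node $y$ that they enter by different arcs. By Lemma 2, at each of the two scans of $v$, the latest scan of $y$ used the corresponding arc. (If $y=v$, the latest scan is the current one.) So a switch occurs after the first of the two scans and no later than the second. Hence $v$ is scanned at most $1+S$ times. ∎

We now identify the comparisons on which a chain depends. For $1\le h<k$, an arc $(u_h,w)$ is a *test* of $s$ if $w\notin Z_h$ and the arc is listed no later than $(u_h,u_{h+1})$. The test *succeeds* if $\lambda_h+l(u_h,w)<d_h(w)$ and *fails* otherwise. The stack $Z_{h+1}$ is obtained from $Z_h$ by popping $u_h$ and pushing the heads of the successful tests that leave $u_h$.

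The *type* of $s$ consists of $u_1,\dots,u_k$ and the outcomes of the tests. It determines all the stacks $Z_h$. A run contains at most one scan of each type.

**Lemma 4.** *Let $s$ have type $\tau$ in the run with lengths $l$. Let $l'\ge l$ be lengths under which distinct paths from $r$ have distinct lengths. Suppose that*

*(i) $l'=l$ on $P$ and on the successful tests, and*

*(ii) $l'(Q)\le\lambda_h+l'(u_h,w)$ for every failed test $(u_h,w)$, where $Q$ is the walk of $w$ at time $h$.*

*Then the run with lengths $l'$ also contains a scan of type $\tau$. For $h\le k$ its chain satisfies $\lambda'_h=\lambda_h$ and*

$$d_h(v)\le d'_h(v)\le l'(Q_{h,v}),\tag{3}$$

*where $Q_{h,v}$ is the walk of $v$ at time $h$ in the original run. The right side is $\infty$ if $v$ has no walk.*

**Proof.** We show by induction that the new run reaches time $h$ with stack $Z_h$ and with (3). This is clear for $h=0$. Whenever it holds for $h$, (i) and (3) give $\lambda'_h=\lambda_h$. The node $u_h$ then has the same walk in both runs, because path lengths under $l'$ are distinct.

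Suppose it holds for some $h<k$. If $h\ge1$, the successful tests leaving $u_h$ still succeed, by (i) and the left side of (3). The failed ones still fail, by (ii) and the right side. So after the scan of $u_h$, the bottom part of the stack is $Z_{h+1}$. For $h=0$ this is true from the start.

Until the stack is reduced to $Z_{h+1}$, every new walk is $Z_{h+1}$-free. For its part up to $u_h$ this follows from Lemma 2 applied to $s_{h+1}$. The tails of its other arcs are scanned while $Z_{h+1}$ waits. By (1) at time $h+1$ of the original run, no $Z_{h+1}$-free cycle is negative under $l$, and so none is negative under $l'$. All these scans are therefore regular, and the new run reaches time $h+1$.

Now apply (2) to both runs. The left side of (3) follows from $l'\ge l$. For the right side, either $v$ kept its walk during period $h$ of the original run, or its segment is a candidate for $D'_h(v)$. ∎

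The difficulty lies in condition (ii). If we lengthen an arc of $Q$, we may have to lengthen the failed test too. That test might lie on the walk used in another failed test, and so on, and the required increments might grow exponentially. The next lemma prevents this.

Define the *slack* of a failed test $a=(u_h,w)$ by

$$\gamma(a)=\min_{1\le g<h}\ \{d_g(u_h)+l(a)-d_g(w)\},$$

with $\gamma(a)=\infty$ if $h=1$. By (C2), $u_h$ is off the stack at these times $g$. So the labels involved are finite, and $\gamma(a)\ge0$ by (1). Call a failed test *idle* if its slack is positive.

**Lemma 5.** *(a) No idle test lies on the walk of any node at any of the times $1,\dots,k$.*

*(b) Let $y$ be a node scanned in the call of $s$ after $s$, and let $a=(u_h,w)$ be a failed test. If the walk of $w$ at time $h$ contains $y$, then $a$ is idle.*

**Proof.** (a) These walks are concatenations of segments. Suppose that a failed test $a=(u_h,w)$ lies on a segment from period $j$. Then $a$ made a correction in that period. We cannot have $j\ge h$, since the only scan of $u_h$ in the call of $s_h$ is $s_h$, where $a$ failed. We cannot have $j=h-1$, since $u_h\in Z_h$. Hence $j+1<h$. As $a$ is tight at time $j+1$, its slack is zero.

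(b) The walk of $y$ at its scan in the call of $s$ extends $P$, so $y$ is not on $P$. Let $R$ be the part of this walk from $u_h$ to $y$. Since $y$ has been corrected after time $k$,

$$\lambda_h+l(R)<d_k(y).$$

Let $j<h$ be the period in which $w$ received the label $d_h(w)$. The walk of $w$ follows $P$ up to $u_j$, so $y$ lies on the segment of $w$, after $u_j$. Let $R'$ be the part of this segment from $y$ to $w$. By tightness,

$$l(R')=d_{j+1}(w)-d_{j+1}(y)\le d_h(w)-d_k(y).$$

Adding the two relations and using the failure of $a$, we obtain

$$l(R)+l(R')<d_h(w)-\lambda_h\le l(a).\tag{4}$$

Now let $1\le g<h$. If $g\ge j+1$, then

$$d_g(w)=d_h(w)\le\lambda_h+l(a)<d_g(u_h)+l(a),$$

because $u_h$ is corrected in period $h-1$. If $g\le j$, the tails of all arcs of $R$ and $R'$ are scanned in the call of $s_g$ after $s_g$. By (C2) they are off the stack at time $g$. Summing (1) along $R$ and $R'$ and using (4) gives

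$$d_g(w)\le d_g(u_h)+l(R)+l(R')<d_g(u_h)+l(a).$$

Thus $\gamma(a)>0$. ∎

## 4. A polynomial bound on the expected number of scans

The *drop* $\Delta$ of a scan with $k\ge2$ is the decrease in the label of its node since the previous scan of that node. As $u_k$ is off the stack at time $k-1$,

$$\Delta=d_{k-1}(u_k)-\lambda_k.\tag{5}$$

Let $\Gamma$ be the sum of the drops of all such scans. This sum telescopes at each node, so it is easy to bound. We charge the switches to it, first for distributions under which an arc can always be lengthened.

**Lemma 6.** *Let the lengths be independent. Suppose that $l(a)$ has a density $q_a$ that is positive on a half-line $[\alpha_a,\infty)$ and zero elsewhere, and put $F_a(x)=\Pr[l(a)>x]$. Let $H>0$, $C\ge1$ and $\theta=1/(2mH)$ be such that, for all $a$ and $x$,*

$$q_a(x)\le HF_a(x)\qquad\text{and}\qquad q_a(x)\le Cq_a(x+t)\quad(0\le t\le\theta).$$

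*Then $E[S]\le m+6CHm^2E[\Gamma]$.*

**Proof.** At most $m$ switches have a first scan as their parent. For a type $\tau$ with $k\ge2$ and an arc $f$ with head $y$, let $B(\tau,f)$ be the event that

- the run contains a scan $s$ of type $\tau$,
- the walk of $y$ at time $k$ ends with $f$, and
- some child of $s$ is a switch of $y$.

A scan has at most one child that scans $y$, so

$$E[S]\le m+\sum_{\tau,f}\Pr[B(\tau,f)].\tag{6}$$

Fix $\tau$ and $f$, and write $B=B(\tau,f)$.

*The gap.* For any lengths under which $\tau$ occurs, define

$$L_1=\min\{\lambda_j+l(Q):\ 0\le j<k,\ Q\text{ a }Z_{j+1}\text{-free path from }u_j\text{ ending with }f\}.$$

Let $L_2$ be the minimum of $\lambda_k+l(R)$ over paths $R$ from $u_k$ to $y$ that avoid $f$ and whose nodes after $u_k$ lie outside $Z_k\cup\{u_1,\dots,u_k\}$. Both families of paths depend only on $\tau$ and $f$. Put $\rho=L_1-L_2$.

On $B$, Lemma 1 gives $L_1=d_k(y)$. The node $y$ is off the stack at time $k$, so $f$ was its last arc at its previous scan. Its walk at the switch therefore supplies a candidate for $L_2$ of value less than $d_k(y)$.

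On the other hand, the previous scan of $u_k$ ensures that $d_k(v)\le\lambda_k+\Delta+l(u_k,v)$ for each arc $(u_k,v)$. Applying (1) to the remaining arcs of a candidate $R$ gives $d_k(y)\le L_2+\Delta$. Hence

$$0<\rho\le\Delta\quad\text{on }B.\tag{7}$$

*A change of lengths.* For each arc $a$ and $x\ge\alpha_a$, define $\psi_a(x)$ by

$$F_a(\psi_a(x))=\exp(-1/m)\,F_a(x).$$

This map is strictly increasing, and it multiplies the probability of every set by $\exp(-1/m)$. Since $-\ln F_a$ has slope at most $H$, we have $\psi_a(x)\ge x+2\theta$.

Fix $t\in[0,\theta]$. For $l\in B$, let $U$ be the set of idle tests of $s$. By Lemma 5(a), $f\notin U$. By Lemma 5(b), every failed test with head $y$ is idle, so $f$ is not a failed test. It is not a successful test either, since the heads of these lie in $Z_k$ or on $P$, and $y$ does neither. For the same reason $f$ is not on $P$. Define $l'=\Phi_t(l)$ by

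$$l'(f)=l(f)+t,\qquad l'(a)=\psi_a(l(a))\ \text{ for }a\in U,\qquad l'(a)=l(a)\ \text{ otherwise.}$$

We discard those $l$ for which two paths from $r$ have equal length under $l'$. They form a null set, because for each $U$ the map takes sets of positive probability to sets of positive probability.

Condition (i) of Lemma 4 holds. By Lemma 5(a), a walk $Q_{h,v}$ is lengthened by $t$ if it contains $f$ and is unchanged otherwise. If the walk in condition (ii) contains $f$, then it contains $y$. By Lemma 5(b), its test is then in $U$ and is lengthened by at least $2\theta\ge t$. So condition (ii) holds too.

Therefore $\tau$ occurs under $l'$, with

$$\lambda'_h=\lambda_h,\qquad d_h(v)\le d'_h(v)\le d_h(v)+t.\tag{8}$$

In particular, $\Delta'\ge\Delta$ by (5). Every candidate for $L_1$ increases by at least $t$, and the one given by the walk of $y$ increases by exactly $t$. The candidates for $L_2$ contain neither $f$ nor a test, so they do not change. Thus $\rho'=\rho+t$, and (7) gives

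$$\Phi_t(B)\subseteq\{\tau\text{ occurs and }\ t<\rho\le t+\Delta\}.\tag{9}$$

*The probability of the image.* The set $U$ can be recovered from $l'$. Indeed, by (8), a failed test outside $U$ has slack at most $t\le\theta$ under $l'$. A test in $U$ has slack greater than $2\theta-t\ge\theta$. Hence, if we partition $B$ according to $U$, the parts have disjoint images.

On each part, $\Phi_t$ acts on the coordinates separately. It multiplies probabilities by at least $\exp(-|U|/m)/C\ge1/(3C)$. With (9) this yields

$$\Pr[B]\le3C\Pr[\tau\text{ occurs and }\ t<\rho\le t+\Delta].$$

For given lengths, the values of $t$ satisfying the last condition form an interval of length $\Delta$. Integrating over $t\in[0,\theta]$, we obtain

$$\theta\Pr[B]\le3C\,E[\Delta\cdot\mathbf 1\{\tau\text{ occurs}\}].$$

The expectations on the right sum over $\tau$ to $E[\Gamma]$. There are $m$ choices of $f$, so the sum in (6) is at most $3CmE[\Gamma]/\theta$. ∎

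**Proof of Theorem 1.** Let $\pi_a$ be the given density of $l(a)$. We choose densities $q_a$ as in Lemma 6 with $\pi_a\le(1+1/m)q_a$. Since $(1+1/m)^m<3$, the expectation of $T$ under the $\pi_a$ is at most three times its expectation under the $q_a$.

In case (a), let the interval be $[\alpha_a,\alpha_a+\sigma]$, and take

$$q_a(x)=\frac{m}{(m+1)\sigma}\exp\Big(-\frac m\sigma\,(x-\alpha_a-\sigma)^+\Big),\qquad x\ge\alpha_a.$$

On the interval, $F_a\ge1/(m+1)$. Beyond it, $q_a/F_a=m/\sigma$. So we may take $H=m/\sigma$. We may take $C=2$, since $\exp(m\theta/\sigma)\le2$.

In case (b), take

$$q_a(x)=\frac{m\pi_a(x)+\exp(-x-1)}{m+1},\qquad x\ge-1.$$

For $x\in[-1,1]$ and $0\le t\le1$, we have $q_a(x)\le(m\phi+1)/(m+1)$, while $F_a(x)$ and $q_a(x+t)$ are both at least $\exp(-3)/(m+1)$. For $x>1$, we have $q_a(x)=F_a(x)=\exp(t)\,q_a(x+t)$. So we may take $H=C=21(m\phi+1)$. This is $O(m\phi)$, because $\phi\ge1/2$.

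In both cases, lengths drawn from the $q_a$ are at least $-1$, and $X=\sum_a(l(a)-1)^+$ has expectation at most $2$. Every scanned label is the length of a path, so it lies between $-(n-1)$ and $n-1+X$. The drops at one node thus sum to at most $2(n-1)+X$, and $E[\Gamma]\le2n^2$.

By Lemmas 3 and 6, the expectation of $T$ under the given densities is at most

$$3n\,(1+m+12\,CHm^2n^2).$$

Substituting $C$ and $H$ proves both bounds. ∎

The theorem carries over to the LIFO algorithm, which inserts every node at the front of LIST.

**Corollary 1.** *Under the assumptions of Theorem 1(b), if almost surely there is no negative length cycle, the LIFO algorithm makes $O(\phi^2n^3m^4)$ scans in expectation.*

**Proof.** Add a new root, joined to $r$ by one arc and also by a path of $6n$ arcs. Give the new arcs independent lengths uniform on $[-1,-1/2]$, and run Pape's algorithm. The last inner node of the new path is last in breadth-first order. When it is scanned, the stack is empty and all original nodes have labels at least $-n$. This scan gives $r$ a label at most $-3n$. All labels created afterwards are less than $-n$, so the old labels act as infinity. The rest of the run is a run of the LIFO algorithm on $G$, and Theorem 1(b) bounds its expected length. ∎

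## 5. Sharp labels are not sufficient

Sharpness enters the proof through Lemmas 2 and 3, but Lemmas 4 and 5 also use the stack. Some such additional property is necessary.

**Theorem 2.** *There are acyclic networks with arbitrarily large $n$ and $m=O(n)$, and a selection rule depending on the lengths that scans only nodes with sharp labels, such that the following holds. For independent lengths uniform on $[0,1]$, the rule makes $2^{\Omega(\sqrt n)}$ scans with probability tending to one.*

**Proof.** We use the standard second moment argument for random subset sums to find, within the network, the doubling pattern familiar from worst case examples.

A *diamond* consists of two internally disjoint paths of two arcs with common ends. Take nodes $z_0=r,z_1,\dots,z_b$. Stage $i$ joins $z_{i-1}$ to $z_i$ by two internally disjoint chains of $k=3b$ diamonds each. Both $n$ and $m$ are $\Theta(b^2)$.

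A vector $\omega\in\{0,1\}^k$ selects a route in each of the two chains, using side $\omega_j$ of the $j$th diamond. Let $X_\omega$ be the length of the first route minus that of the second. Let $Y$ count the vectors with $X_\omega\in[4^{-i},2\cdot4^{-i}]$. Call stage $i$ *good* if $Y>0$.

The variable $X_\omega$ is a sum of $k$ independent terms, each distributed as $\xi_1+\xi_2-\xi_3-\xi_4$ with the $\xi_j$ independent and uniform on $[0,1]$. Such a term is centred, has finite variance and has an integrable characteristic function. By the local limit theorem [7, Section XV.5], the densities of the standardized sums converge uniformly to the normal density. Thus a sum of $j$ terms has density at most $c_1/\sqrt j$. For large $k$, a sum of $k$ terms has density at least $c_2/\sqrt k$ on $[0,1]$. Here the $c$'s are positive absolute constants.

Put $\mu=2^k4^{-i}/\sqrt k\ge1$. Then $E[Y]\ge c_2\mu$. Given the terms of $X_\omega$, a vector differing from $\omega$ in $j$ places involves $j$ new independent terms. Therefore

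$$E[Y^2]\le E[Y]\Big(1+\sum_{j=1}^k\binom kj\frac{c_14^{-i}}{\sqrt j}\Big)\le E[Y]\,(1+c_3\mu).$$

It follows that $\Pr[Y>0]\ge E[Y]^2/E[Y^2]\ge c_2/(1+c_3)$. The stages are independent, so $\Omega(b)$ of them are good with probability tending to one.

In a good stage, choose the two routes of a suitable $\omega$, the longer one first. In any other stage, choose a single route. To *treat* $z_i$, first scan it. Then, if $i<b$, for each chosen route of stage $i+1$ in turn, scan its inner nodes in order and treat $z_{i+1}$. The rule begins by treating $z_0$.

We claim that each treatment of $z_i$, $i\ge1$, follows a correction of $z_i$ by at least $4^{-i}$. Suppose that the label of $z_{i-1}$ has just become finite or has fallen by at least $4\cdot4^{-i}$. The inner nodes of the chosen routes inherit this decrease. A single route passes all of it to $z_i$. In a good stage, the longer route lowers $d(z_i)$ by at least $2\cdot4^{-i}$, and the shorter one lowers it again by at least $4^{-i}$. This proves the claim by induction.

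Hence every scanned node has been corrected since its previous scan, and the number of treatments doubles at each good stage. The predecessor path of a scanned node follows the routes currently in progress, and all its arcs are tight. Its label is therefore sharp. After the treatment of $z_0$, the rule finishes by scanning in topological order the nodes that still need it. Their labels are then exact distances, and so are sharp as well. ∎

## 6. Conclusion

Pape's algorithm has polynomial smoothed complexity on every directed network with independently perturbed lengths. With the cycle test, it returns either a shortest path tree or a negative length cycle within the same bound. Its exponential examples therefore cannot survive uniform perturbations of inverse polynomial relative size. Theorem 2 shows that sharp labels alone do not account for this.

The exponents in Theorem 1 are far above observed running times, and we have no matching lower bound. Determining the correct exponents, particularly for planar networks, remains open. The proof also requires opposite arcs to have independent lengths. We do not know whether the result holds for undirected networks in which both directions of an edge share one random length.
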